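# On the Limits of Combining Tensor Optimization Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often each term of a convex sum must be queried. Let $f_i$ have a Lipschitz derivative of order $p_i$, and let $N_i$ be the optimal number of oracle calls for minimizing $f_i$ alone to accuracy $\varepsilon$. We give a randomized method that minimizes $f_1+\dots+f_m$ to the same accuracy with $O(N_i\log(2N_i)\log(2m))$ expected calls to the $i$-th oracle, for every $i$ simultaneously. The number of terms, their orders and their Lipschitz constants are arbitrary. The method is optimal up to logarithms for all prices of the oracles at once, while deterministic methods lose a power of $m$. We then show that no such theorem holds for arbitrary input algorithms. There is a class of smooth convex functions $g$ such that $N$ gradients suffice to minimize $g$ plus any known convex function, but $\Omega(N_fN)$ calls for $g$ are needed when the other term is an unknown function of complexity $N_f$. Thus nested loops are the best generic combination.

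## 1 Introduction

A convex function with an $L$-Lipschitz $p$-th derivative can be minimized to accuracy $\varepsilon$, from initial distance $R$, in $O((LR^{p+1}/\varepsilon)^{2/(3p+1)})$ oracle calls [4, 10]. This matches the lower bound of [3]. Kamzolov, Gasnikov and Dvurechensky [9] asked whether each term of a sum can keep its own complexity. They proved this, up to logarithms, for two terms of the same order, and left different orders open. They also stated two broader aims, which are the subject of this paper. *Does each term keep its complexity when the number of terms is arbitrary? And can this be achieved by a generic scheme whose inputs are any methods for the individual terms?*

For gradient oracles, complexities are separated by sliding [7, 11, 12], which can be applied recursively to several terms [16]. The usual reduction divides the accuracy among the terms, and this costs a power of $m$. Woodworth and Srebro [19] showed that deterministic first-order methods cannot avoid such a loss. Randomization removes it for equal Lipschitz constants [2] and, by a theorem of Jin, Sidford and Tian [8], for unequal ones. For Hessian oracles, finite sums were recently studied by Tsedenov and Kovalev [18] under average smoothness, and by Zhang, Chen, Li and Zhang [20] under individual smoothness. The papers [8, 9, 20] are the closest to our first result.

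First, we answer the first question affirmatively (Theorem 1). Up to logarithms, the bound for an oracle does not depend on how many other terms there are, on their orders, or on their constants. The main obstacle is that a bound on a high derivative does not bound the Hessian, so the inequality behind first-order variance reduction is unavailable. We replace it by a property of the tangent planes of Taylor polynomials (Lemma 2). All terms then share one estimating function. No loops are nested, so no factors multiply across terms. Theorem 2 shows that the result is nearly optimal and that randomization is necessary.

Second, we answer the second question negatively and find the size of the loss (Theorem 3). One can always use a method for $g$ to solve each auxiliary problem of a tensor method for $f$, which costs about $N_fN_g$ calls for $g$. We prove that this product is unavoidable in general. This holds even if the method for $g$ is exact, uses only gradients, and accepts every convex composite term.

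Our method uses dual averaging [15], random updates of lower models as in SDCA and MISO [13, 17], and contracted functions [5]. The correction made at a restart is related to the extragradient step of [14], and we charge restarts to the movement of the iterates in the spirit of [10]. Different second-order lower models appear in [6]. The lower bounds use chains with flat regions as in [19]. Theorem 3 also borrows the idea of a cheat sheet from query complexity [1].

## 2 Problem Statement and Preliminaries

Let $E$ be a finite-dimensional Euclidean space. Let $Q$ be a known compact convex set with $x_0\in Q\subseteq B(x_0,R)$. We consider the problem

$$\min_{x\in Q}\ F(x)=\sum_{i=1}^m f_i(x) \tag{1}$$

and denote a solution by $x_*$. The unconstrained problem with $\|x_0-x_*\|\le R$ corresponds to $Q=B(x_0,R)$.

Each $f_i:E\to\mathbb R$ is convex, and $D^{p_i}f_i$ is $L_i$-Lipschitz, where $1\le p_i\le P$. One call of oracle $i$ returns the value of $f_i$ and its derivatives up to order $p_i$ at one point. We count only oracle calls and write $n_i$ for the number of calls of oracle $i$. The complexity of $f_i$ alone is

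$$N_i=\max\Big\{1,\ \big(L_iR^{p_i+1}/\varepsilon\big)^{\frac{2}{3p_i+1}}\Big\}.$$

Constants hidden in $O$, $\Omega$ and $\lesssim$ depend only on $P$, and $\tilde O$ also hides logarithms.

Let $\Omega_p(f,x;\cdot)$ be the Taylor polynomial of degree $p$ at $x$. If $D^pf$ is $L$-Lipschitz, then

$$\|D^kf(y)-D^k\Omega_p(f,x;y)\|\le \frac{L\|y-x\|^{p+1-k}}{(p+1-k)!},\qquad 0\le k\le p. \tag{2}$$

We now define lower models in normalized units. Let $\varphi$ be convex with a $1$-Lipschitz $p$-th derivative, $p\le P$. Put

$$\ell_w(y)=\varphi(w)+\langle\nabla\varphi(w),y-w\rangle,\qquad \beta(y,w)=\varphi(y)-\ell_w(y)\ge0 .$$

**Definition 1.** Let $\|x\|\le1$ and $\omega=\Omega_p(\varphi,x;\cdot)$. A *cut* generated by $x$ is a pair $(c_{x,w},\nu)$, where

$$\nu=\|w-x\|^2,\qquad c_{x,w}(y)=\omega(w)+\langle\nabla\omega(w),y-w\rangle-35\nu .$$

For $p\ge2$ we allow every $w$ with $\|w-x\|\le4$. For $p=1$ we allow only $w=x$. For a finite nonempty set $X\subset B(0,1)$, let $\mathcal C(X)$ be the convex hull of all cuts generated by points of $X$.

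The set $\mathcal C(X)$ is compact, and it is known after one call at each point of $X$. All its elements have $0\le\nu\le16$.

**Lemma 1.** *Every cut satisfies*

$$|\ell_w(y)-c_{x,w}(y)-35\nu|\le(5+\|y\|)\,\nu\qquad\text{for all } y\in E. \tag{3}$$

*Proof.* For $p=1$ both sides vanish. For $p\ge2$ we have $\|w-x\|^p/p!\le 4^{p-2}\nu/p!\le\frac23\nu$. By (2), the left side is at most $\frac23\nu(\frac43+\|y-w\|)$, and $\|w\|\le5$. ∎

The next lemma is the main analytic tool. It says that one new call recovers a fixed fraction of the error of the model, however large the Hessian of $\varphi$ is.

**Lemma 2.** *There is $C_1=C_1(P)\ge1$ with the following property. Let $\|z\|\le1$, let $(c,\nu)$ maximize $c(z)$ over $\mathcal C(X)$, and put $\Delta=\varphi(z)-c(z)$. Then $0\le\Delta\le168$, and $\mathcal C(X\cup\{z\})$ contains a pair $(c',\nu')$ with $\nu'\le\frac12$ and*

$$c'(y)-c(y)+400\|y-z\|^2\ge\Delta/C_1\qquad\text{for all } y\in E. \tag{4}$$

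The proof is in Appendix A.

For the lower bounds we need one more fact. Suppose that $\sum_k\langle b_k,h\rangle^2\le\Lambda^2\|h\|^2$ for all $h$. Then, for any numbers $\gamma_k$,

$$\sum_k(\langle b_k,x\rangle+\gamma_k)_+^{p+1}\quad\text{has a } (p+1)!\,\Lambda^{p+1}\text{-Lipschitz } p\text{-th derivative}. \tag{5}$$

Indeed, the $p$-th derivatives at $x$ and $y$ in direction $h$ differ by at most $(p+1)!\sum_k|\langle b_k,x-y\rangle|\,|\langle b_k,h\rangle|^p$, and the Cauchy–Schwarz inequality applies.

## 3 General convex functions

**Groups.** Group the indices by the value of $\lfloor\log_2N_i\rfloor$. Let $I_1,\dots,I_J$ be the nonempty groups in increasing order. For $i\in I_j$ we have $j\le\min\{m,1+\log_2N_i\}$. Set

$$\varepsilon_0=\frac{\varepsilon}{900},\qquad \lambda=\frac{\varepsilon_0}{R^2},\qquad\theta_*=\frac1{1008m^2},$$

$$K_j=\Big\lceil30(P+1)\,j\max_{i\in I_j}N_i\Big\rceil,\qquad \lambda_j=\frac\lambda{j^2},\qquad\rho_j=\frac{jR}{\sqrt{K_j}},\qquad e_j=\lambda_j\rho_j^2=\frac{\varepsilon_0}{K_j}.$$

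**Blocks.** The method has a clock $t\in[0,1]$. A step advances it by some $\delta>0$ and adds $\delta z$ to a vector $s$, where $z\in Q$. The output is the value of $s$ at $t=1$.

Group $j$ divides $[0,1]$ into $K_j$ blocks with endpoints $(k/K_j)^{P+1}$. Let $[A',A]$ be its current block, let $a_j=A-A'$, and let $s'$ be the value of $s$ at time $A'$. For $i\in I_j$ define

$$\Phi_i(x)=Af_i\Big(\frac{s'+a_jx}{A}\Big)-A'f_i\Big(\frac{s'}{A'}\Big)\ \le\ a_jf_i(x). \tag{6}$$

The second term is omitted when $A'=0$. The inequality follows from convexity.

The group also has a center $u_j\in Q$. We use the local variable $\xi_j(x)=(x-u_j)/\rho_j$ and define $\varphi_i$ by $\Phi_i(x)=e_j\varphi_i(\xi_j(x))$. In block $k$ we have $a_j\le(P+1)k^P/K_j^{P+1}$. Hence $a_j^{p+1}A^{-p}\le((P+1)/K_j)^{p+1}$ for $p=p_i$, and the Lipschitz constant of $D^p\varphi_i$ is at most

$$\frac{L_i\,a_j^{p+1}\rho_j^{p+1}}{A^p\,e_j}\le\frac{((P+1)j)^{p+1}L_iR^{p+1}}{\varepsilon_0K_j^{(3p+1)/2}}\le1 .$$

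So Lemmas 1 and 2 apply to $\varphi_i$. A call for $\varphi_i$ costs one call for $f_i$. The constant in (6) costs one more call per block.

**The estimating function.** The state contains an affine function $c_0$, a weight $\theta_j\in[0,1]$ for each group, and a finite set $X_i$ of points at which $\varphi_i$ has been queried. Write $\mathcal C_i$ for the set $\mathcal C(X_i)$ of $\varphi_i$. Given pairs $(c_i,\nu_i)\in\mathcal C_i$, put

$$\Psi(x)=800\lambda\|x-x_0\|^2+c_0(x)+\sum_j\theta_je_j\sum_{i\in I_j}c_i(\xi_j(x)).$$

At each iteration we find a saddle point $((c_i,\nu_i)_i,z)$ of the problem

$$V=\max\Big\{\min_{x\in Q}\Psi(x):\ (c_i,\nu_i)\in\mathcal C_i,\quad \theta_j\sum_{i\in I_j}\nu_i\le2\ \text{ for all } j\Big\}. \tag{7}$$

A saddle point exists because both feasible sets are nonempty, convex and compact, and $\Psi$ is convex in $x$ and affine in the pairs. Finding it requires no oracle calls. Write $\zeta_j=\xi_j(z)$. If $\theta_j=0$, the pairs of group $j$ do not affect $\Psi$, and we choose them to maximize $c_i(\zeta_j)$. At the saddle point,

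$$\Psi(x)\ge V+800\lambda\|x-z\|^2\qquad\text{for all } x\in Q. \tag{8}$$

Call group $j$ *stale* if $\|\zeta_j\|>1$ or $\theta_j\sum_{i\in I_j}\nu_i>1$. If a group is not stale, its constraint in (7) is slack. Each of its pairs then maximizes $c_i(\zeta_j)$ over all of $\mathcal C_i$, as Lemma 2 requires.

---

**Algorithm 1. Randomized Combination of Tensor Oracles**

1. Set $t=0$, $s=0$, $c_0=0$, $\theta_j=0$, $u_j=x_0$ and $X_i=\{0\}$. Query every $\varphi_i$ at $0$.
2. Until all groups are closed, solve (7) and perform the first applicable action.
   - **(a)** If $t$ is the end of the current block of a group that is not closed, restart this group by Algorithm 2.
   - **(b)** If some group is stale, restart it by Algorithm 2.
   - **(c)** Otherwise make a step.
     - Put $G(x)=\sum_j\frac{e_j}{a_j}\sum_{i\in I_j}c_i(\xi_j(x))$.
     - Take the largest $\delta$ such that $t+\delta$ lies in every current block, $\delta\|\nabla G\|^2\le\lambda\varepsilon_0$, and $\alpha_j:=\delta/a_j\le\theta_*/(C_1m)$ for all $j$.
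     - Add $\delta$ to $t$, add $\delta z$ to $s$, and add $\alpha_j$ to each $\theta_j$.
     - Draw at most one index. With the new weights, $i\in I_j$ has probability $C_1\alpha_j/\theta_j$ if $\theta_j\ge\theta_*$, and probability $0$ otherwise. If $i$ is drawn, query $\varphi_i$ at $\zeta_j$ and add $\zeta_j$ to $X_i$.
3. Return $\hat x=s$.

---

**Algorithm 2. Restart of group $j$**

1. For each $i\in I_j$, write $(c_i,\nu_i)$ as a finite convex combination of cuts. Independently for each $i$, draw one cut $c_{x_i,w_i}$ with these weights and query $\varphi_i$ at $w_i$. Put $H=\sum_{i\in I_j}(\ell_{w_i}-c_{x_i,w_i})$, where $\ell_{w_i}$ is the tangent plane of $\varphi_i$.
2. Let $u^+$ minimize $\Psi(x)+\theta_je_jH(\xi_j(x))+\lambda_j\|x-u_j\|^2$ over $Q$.
3. Add to $c_0$ the affine function
$$\theta_je_j\Big(H+\sum_{i\in I_j}c_i\Big)(\xi_j(x))+\lambda_j\big(\|x-u_j\|^2-\|x-u^+\|^2\big).$$
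4. Set $\theta_j=0$ and $u_j=u^+$. If $t=1$, close the group. Otherwise pass to the next block if the current one has ended, set $X_i=\{0\}$, and query the new $\varphi_i$ at $0$ for all $i\in I_j$.

---

The probabilities in action (c) sum to at most $1$. If $t_j$ is the time of the last restart of group $j$ (initially $0$), then $\theta_ja_j=t-t_j$. In particular, $\theta_j\le1$. Local query points have norm at most $5$, and $\rho_j\le R/5$ because $K_j\ge60j2^{j-1}$. So all oracle calls are made in $B(x_0,2R)$.

**Theorem 1.** *Algorithm 1 stops with probability one and returns $\hat x\in Q$ with $\mathbb EF(\hat x)-F(x_*)\le\varepsilon$. For every $j$ and every $i\in I_j$,*

$$\mathbb E\,n_i=O\big(jN_i\log(2m)\big).$$

*In particular, $\mathbb E\,n_i=O\big(N_i\min\{m,\log(2N_i)\}\log(2m)\big)$ for all $i$.*

We first compute how the two kinds of iterations change $V$. A superscript $+$ marks a quantity after the iteration. Expectations in the next two lemmas are conditional on the past.

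**Lemma 3.** *A restart of group $j$ gives $\mathbb EV^+\ge V$. If the group is stale, then $\mathbb EV^+\ge V+e_j/3$.*

*Proof.* Keep the pairs of the other groups. The new $\Psi$ is then the function minimized in line 2 of Algorithm 2, minus $\lambda_j\|x-u^+\|^2$. It is convex and has the same value and gradient at $u^+$. Hence $V^+$ is at least the minimum in line 2.

Put $\theta=\theta_j$, $\nu=\sum_{i\in I_j}\nu_i$ and $\hat\nu=\sum_{i\in I_j}\|w_i-x_i\|^2$. By (3), $H(\xi)\ge\hat\nu(30-\|\xi\|)$. Using (8) and $\theta\hat\nu\|\xi\|\le\frac12\theta^2\hat\nu^2+\frac12\|\xi\|^2$, we get

$$\frac{V^+-V}{e_j}\ge\min_\xi\Big\{800\|\xi-\zeta_j\|^2+\theta\hat\nu(30-\|\xi\|)+\|\xi\|^2\Big\}\ge30\theta\hat\nu-\frac{\theta^2\hat\nu^2}2+\frac{\|\zeta_j\|^2}3 .$$

The terms of $\hat\nu$ are independent and lie in $[0,16]$. So $\mathbb E\hat\nu=\nu$ and $\mathbb E\hat\nu^2\le\nu^2+16\nu$. Since $\theta\nu\le2$ and $\theta\le1$, we have $\theta^2\mathbb E\hat\nu^2\le18\theta\nu$. Therefore

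$$\mathbb EV^+-V\ge e_j\big(21\theta\nu+\|\zeta_j\|^2/3\big),$$

which gives both claims. ∎

**Lemma 4.** *A step gives*

$$\mathbb EV^+\ge V+\sum_j\alpha_j\sum_{i\in I_j}\Phi_i(z)-\Big(\delta\varepsilon_0+168m\sum_{j:\,\theta_j^+<\theta_*}\alpha_je_j\Big). \tag{9}$$

*Proof.* No group is stale, so Lemma 2 applies to every $i$ with $\Delta_i=\varphi_i(\zeta_j)-c_i(\zeta_j)$. If $i\in I_j$ is drawn, replace its pair by the pair $(c',\nu')$ of Lemma 2. Keep all other pairs. This choice is feasible in the new problem (7), because the left side of each constraint is at most $1+16m\alpha_j+\frac12\le2$. It gives

$$\Psi^+(x)=\Psi(x)+\delta G(x)+\theta_j^+e_j\,(c'-c_i)(\xi_j(x)).$$

The last term is absent if no index is drawn.

Split the quadratic term of (8) into two halves. By the choice of $\delta$,

$$\delta G(x)+400\lambda\|x-z\|^2\ge\delta G(z)-\delta\varepsilon_0 .$$

The other half is at least $400\theta_j^+e_j\|\xi_j(x)-\zeta_j\|^2$. So (4) yields

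$$V^+\ge V+\delta G(z)-\delta\varepsilon_0+\theta_j^+e_j\Delta_i/C_1 .$$

The expectation of the last term is the sum of $\alpha_je_j\Delta_i$ over all indices in groups with $\theta_j^+\ge\theta_*$. For the other groups we use $\Delta_i\le168$. Now (9) follows from $e_j(c_i(\zeta_j)+\Delta_i)=\Phi_i(z)$. ∎

*Proof of Theorem 1.* Define

$$U=800\lambda\|x_*-x_0\|^2+c_0(x_*)+\sum_j\Big(\lambda_j\|x_*-u_j\|^2+(1-t_j)\sum_{i\in I_j}f_i(x_*)\Big).$$

This quantity changes only at restarts. At a restart of group $j$, the terms with $\lambda_j$ cancel. Also $\mathbb E(c_i+\ell_{w_i}-c_{x_i,w_i})=\mathbb E\ell_{w_i}\le\varphi_i$. By (6),

$$\mathbb EU^+-U\le\theta_j\sum_{i\in I_j}\big(\Phi_i(x_*)-a_jf_i(x_*)\big)\le0 .$$

Let $S_j$ be the number of restarts of group $j$ made so far in action (b). Let $\Gamma$ be the sum of $\sum_j\alpha_j\sum_{i\in I_j}\Phi_i(z)$ over past steps. Let $W$ be the sum of the bracket in (9) over past steps.

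Restarts divide the run of group $j$ into at most $K_j+S_j$ phases. In each phase, the increments $\alpha_j$ with $\theta_j^+<\theta_*$ sum to less than $\theta_*$. Hence

$$W\le\varepsilon_0+\sum_j\frac{(K_j+S_j)e_j}{6m}\le2\varepsilon_0+\frac16\sum_je_jS_j .$$

By Lemmas 3 and 4, the process

$$Z=U-V+\Gamma-W+\frac13\sum_je_jS_j$$

is a supermartingale. It is integrable because each iteration has finitely many outcomes. Initially $V=0$, so

$$Z_0\le F(x_*)+802\varepsilon_0,\qquad Z\ge U-V+\Gamma+\frac16\sum_je_jS_j-2\varepsilon_0 . \tag{10}$$

*Termination.* There are finitely many blocks, and all points involved stay in a bounded set. So the functions $\Phi_i$ on $Q$, the coefficients of all cuts, and $\nabla G$ are bounded by constants of the instance. Each step therefore ends a block or has $\delta$ bounded away from zero. Thus the number of steps is bounded, and so is $\Gamma$.

Moreover, $V\le\Psi(x_*)$ gives

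$$U-V\ge\sum_j\sum_{i\in I_j}\big((1-t_j)f_i(x_*)-\theta_je_jc_i(\xi_j(x_*))\big). \tag{11}$$

The right side is bounded. By (10), $Z$ is bounded below and the expectations of $S_j$ stay bounded. So the method stops with probability one. Fatou's lemma gives $\mathbb EZ_{\rm end}\le Z_0$.

*Accuracy.* At the end $t_j=1$ and $\theta_j=0$, so $U\ge V$ by (11). Within one block of group $j$, the weights $\alpha_j$ sum to $1$. Let $s''$ be the value of $s$ at the end of the block. By Jensen's inequality, the contribution of $f_i$ to $\Gamma$ in this block is at least $Af_i(s''/A)-A'f_i(s'/A')$. These terms telescope, so $\Gamma\ge F(\hat x)$. Now (10) gives

$$\mathbb EF(\hat x)-F(x_*)+\frac16\sum_je_j\,\mathbb ES_j\le804\,\varepsilon_0\le\varepsilon .$$

*Oracle calls.* The point $\hat x$ is a convex combination of points of $Q$, so $F(\hat x)\ge F(x_*)$. The last inequality then gives $\mathbb ES_j\le4824K_j$.

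In one phase, oracle $i\in I_j$ is called at most three times outside action (c). Its conditional probabilities of being drawn during the phase sum to at most

$$C_1\sum_{\theta_j^+\ge\theta_*}\frac{\alpha_j}{\theta_j^+}\le C_1\Big(1+\ln\frac1{\theta_*}\Big).$$

Hence $\mathbb En_i\lesssim(K_j+\mathbb ES_j)\log(2m)\lesssim jN_i\log(2m)$. ∎

For $m=2$ there are no logarithms, so Theorem 1 includes the case of different orders left open in [9]. For an average of $m$ functions with common $p$ and $L$, it gives

$$O\Big(\Big(m+m^{\frac{3p-1}{3p+1}}\big(LR^{p+1}/\varepsilon\big)^{\frac2{3p+1}}\Big)\log(2m)\Big)$$

calls in total. For $p\le2$ this special case should be compared with [2, 20].

We turn to lower bounds. As in [19], the dimension may be large, and a randomized method makes its calls in a ball whose radius $R'$ is arbitrary but independent of the dimension.

**Theorem 2.** *Fix $R$, $\varepsilon$ and all $p_i,L_i$, and let $Q=B(0,R)$.*

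*(a) Let $\pi_1,\dots,\pi_m$ be any positive prices. Suppose a randomized method finds an $\varepsilon$-solution of every instance of (1) with probability at least $1/2$. Then on some instance*

$$\mathbb E\sum_i\pi_in_i=\Omega\Big(\frac1J\sum_i\pi_iN_i\Big).$$

*(b) Let $m\ge2$, $p_i=p$ and $L_i=L$, and let the common value $N$ of the $N_i$ exceed a sufficiently large constant. Then every deterministic method that finds an $\varepsilon$-solution makes $\Omega\big(m^{1+2/(3p+1)}N\big)$ calls on some instance.*

The proof is in Appendix B. Algorithm 1 does not use the prices, so it is nearly optimal for all of them at once. By part (b), Theorem 1 has no deterministic counterpart.

## 4 Uniformly convex functions

Suppose now that $F$ is $r$-uniformly convex with constant $\sigma_r$. Then

$$F(x)-F(x_*)\ge\frac{\sigma_r}r\|x-x_*\|^r\qquad\text{for all } x\in Q. \tag{12}$$

In this section, constants may also depend on $r$.

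**Corollary 1.** *Let $\varepsilon\le\sigma_rR^r$ and $0<\eta<1$. Put $\bar R_i=R$ if $r\le p_i+1$, and $\bar R_i=(\varepsilon/\sigma_r)^{1/r}$ otherwise. An $\varepsilon$-solution can be found with probability at least $1-\eta$, with*

$$\mathbb E\,n_i=\tilde O\Big[1+\Big(\frac{L_i\bar R_i^{\,p_i+1-r}}{\sigma_r}\Big)^{\frac2{3p_i+1}}\Big]\qquad\text{for every } i .$$

*Proof.* We use restarts as in [9]. Put $R_k=2^{-k}R$ and $\varepsilon_k=\sigma_rR_{k+1}^r/r$. Run stages $k=0,1,\dots$ up to the first $k$ with $\varepsilon_k\le\varepsilon$. Their number $S$ is logarithmic, and $(\varepsilon/\sigma_r)^{1/r}\le R_k\le R$ in all of them.

In stage $k$, run $\lceil\log_2(S/\eta)\rceil$ independent copies of Algorithm 1 on $Q\cap B(x_k,R_k)$ with accuracy $\varepsilon_k/2$. Let $x_{k+1}$ be the output with the smallest value of $F$. Suppose that $\|x_k-x_*\|\le R_k$. By Markov's inequality, $F(x_{k+1})-F(x_*)\le\varepsilon_k$ with probability at least $1-\eta/S$. Then (12) gives $\|x_{k+1}-x_*\|\le R_{k+1}$, and induction proves the accuracy claim.

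The bound of Theorem 1 on the number of calls holds in every stage, whether or not earlier stages succeeded. It remains to note that $R_k^{p_i+1}/\varepsilon_k\lesssim\bar R_i^{\,p_i+1-r}/\sigma_r$. ∎

## 5 Combination of Arbitrary Methods

Theorem 1 uses the smoothness of the terms. A generic scheme would instead receive a method for $g$ and would have to preserve its complexity, whatever makes that method fast.

Suppose that $N$ calls suffice to minimize $g+h$ for every known convex $h$. The composite tensor method of [9, Theorem 1] reduces $f+g$ to $\tilde O(N_f)$ such problems. This gives $\tilde O(N_fN)$ calls for $g$. We show that the product cannot be avoided, even with many extra calls for $f$.

**Theorem 3.** *Let $1\le p,q\le P$, $K,N\ge2$ and $T\ge1$ be integers, and let $\varepsilon>0$ and $R'\ge2$. There are a Euclidean space with unit ball $Q$ and finite classes $\mathcal F,\mathcal G$ of convex functions on it with the following properties.*

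*(a) For $f\in\mathcal F$, the derivative $D^pf$ is $O(\varepsilon K^{(3p+1)/2})$-Lipschitz, so $N_f=O(K)$. For $g\in\mathcal G$, the derivative $D^qg$ is $O(\varepsilon(KN)^{(3q+1)/2})$-Lipschitz.*

*(b) There is a deterministic method that, given any proper closed convex $h$ whose domain meets $Q$, finds the exact minimizer of $g+h$ over $Q$ for every $g\in\mathcal G$ from $N$ gradients of $g$.*

*(c) Consider any randomized method that makes at most $T$ calls, all in $B(0,R')$, of which at most $K(N-1)$ are for $g$. For some $f\in\mathcal F$ and $g\in\mathcal G$, it fails to find an $\varepsilon$-minimizer of $f+g$ over $Q$ with probability at least $0.9$.*

By (a) and Theorem 1, $O(KN)$ expected calls for $g$ suffice without using the method in (b) at all. So the whole advantage of this method, a factor of $K$, disappears in the sum.

*Proof.* The function $g$ will contain many hidden paths of length $N$, and $f$ will join $K$ of them into one chain. Outside $Q$, the function $g$ will store the solutions of all problems $g+h$. Reading one solution will take $N$ calls.

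**The chain.** Let $M$ and $d$ be large integers, fixed later. Paths are indexed by $a\in\{1,\dots,K\}\times\{1,\dots,M\}$. Let $E_0$ be the product of copies of $\mathbb R^d$, one for each pair $(a,j)$ with $0\le j\le N$. A *configuration* $v$ selects one coordinate vector $v_{a,j}$ in each copy. Put $\delta=1/(11K^{3/2})$ and

$$t_{a,j}=\frac{\langle v_{a,j},x\rangle}{\delta}\quad(j=0,N),\qquad t_{a,j}=\frac{\sqrt N\langle v_{a,j},x\rangle}{\delta}\quad(0<j<N).$$

For paths $a_k\in\{k\}\times\{1,\dots,M\}$, with the convention $t_{a_0,N}=6K$, define

$$g_v=\frac{2\varepsilon}{KN}\sum_a\sum_{j=1}^N\big(Nt_{a,j-1}-Nt_{a,j}-1\big)_+^{q+1},\qquad f=\frac{2\varepsilon}K\sum_{k=1}^K\big(t_{a_{k-1},N}-t_{a_k,0}-1\big)_+^{p+1}.$$

Let $\mathcal F$ consist of all such $f$. By (5), with $\Lambda=2/\delta$ for $f$ and $\Lambda=2N^{3/2}/\delta$ for $g_v$, both functions have the constants stated in (a).

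Consider the point with $t_{a_k,j}=6K$ for all $k,j$ and with all other coordinates zero. Its squared norm is at most $108K^3\delta^2<1$, and $f=g_v=0$ there. On the other hand, apply $y_+^{n}\ge y-1$ to the terms of $f$ and to the terms of $g_v$ on the paths $a_1,\dots,a_K$. The sum telescopes, and we get

$$f+g_v\ge\frac{2\varepsilon}K\big(2K-t_{a_K,N}\big). \tag{13}$$

Call a coordinate of $x\in E_0$ *heavy* if its absolute value exceeds $\tau=\delta/(3N^{3/2})$, and *light* otherwise. A point of $B(0,R')$ has at most $B=\lceil(R'/\tau)^2\rceil$ heavy coordinates. A term of $f$ or $g_v$ that involves two light coordinates vanishes near the point.

For a set $S$ of coordinates, let $\operatorname{view}(S,v)$ record which members of $S$ are among the $v_{a,j}$, together with the neighbors $v_{a,j\pm1}$ of those members. If $S$ is the heavy set of $x$, then this view determines $g_v$ near $x$.

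**The stored solutions.** A *question* is a map $A:v\mapsto(S(v),\operatorname{view}(S(v),v))$ with $|S(v)|\le B$ such that

$$\operatorname{view}(S(v),v')=\operatorname{view}(S(v),v)\quad\Longrightarrow\quad A(v')=A(v). \tag{14}$$

There are finitely many questions. Encode their possible values by strings in $\{\pm1\}^b$. For each question $A$, choose *shares* $s_{A,1},\dots,s_{A,N}\in\{\pm1\}^b$ whose coordinatewise product encodes $A(v)$.

Enlarge $E_0$ to a space $E$ by adding one coordinate vector $e_{A,n}$ for each share, and a factor $\mathbb R^b$ with projection $\Pi$. The functions $f$ and $g_v$ ignore the new coordinates. Fix a smooth radial function $\chi$ that equals $1$ near $0$ and vanishes outside $B(0,\frac12)$. Put

$$g(x)=g_v(x)+\frac\varepsilon2\|x\|^2+\frac{\kappa\varepsilon}{\sqrt b}\sum_{A,n}\chi(x-2e_{A,n})\,\langle s_{A,n},\Pi x\rangle .$$

The terms of the last sum have disjoint supports, which lie outside $Q$. With the prefactor, their derivatives up to order $P+1$ are $O(\kappa\varepsilon)$ in every dimension. So for a small constant $\kappa>0$, the function $g$ is convex and satisfies (a). Let $\mathcal G$ consist of these functions, for all configurations and all valid shares.

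**Proof of (b).** On $Q$, the function $g+h$ is strongly convex and does not depend on the shares. Let $x(v)$ be its minimizer, and let $S(v)$ be the heavy set of the $E_0$-part of $x(v)$.

Suppose that $v'$ has the same view on $S(v)$ as $v$. Then $g_{v'}=g_v$ near $x(v)$. So $x(v)$ is a local minimizer for $v'$, and hence $x(v')=x(v)$. Therefore $A_h:v\mapsto(S(v),\operatorname{view}(S(v),v))$ is a question, and $A_h(v)$ determines $x(v)$.

The map $A_h$ depends only on $h$. The method reads its $N$ shares from $\Pi\nabla g(2e_{A_h,n})=\kappa\varepsilon s_{A_h,n}/\sqrt b$, multiplies them, and returns $x(v)$.

**Proof of (c).** Choose $v$ and $a_1,\dots,a_K$ uniformly and independently. Then choose valid shares uniformly, independently for different questions. By averaging, it suffices to consider a deterministic method. Treat its output as one more call for $f$, and increase $T$ by one.

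Divide the run into stages. Stage $1$ starts at the beginning. Stage $k>1$ starts just before the call for $g$ with number $(k-1)(N-1)+1$. There are at most $K$ stages, each with at most $N-1$ calls for $g$. We run the method against the following simulator.

- When stage $k$ starts, the simulator discloses all shares of every question from which a share has been read. It then discloses $a_k$, $v_{a_k,0}$ and, if $k>1$, $v_{a_{k-1},N}$.
- At a call for $g$, it discloses the view of the heavy set of the query. It also discloses the share whose support contains the query, if there is one. This determines the true reply.
- At a call for $f$ in stage $k$, it replies using only the first $k$ terms of $f$. These terms are already known from the disclosures.

Any $N-1$ shares of a question are uniform and independent of $v$. All $N$ shares together reveal only $A(v)$. By (14), conditioning on $A(v)$ is the same as conditioning on one view of a fixed set.

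It follows that, given the history, the vectors $v_{a,j}$ are independent. Each of them either has been disclosed or is uniform on at least $d-2TB$ coordinates. Also, the history before the disclosure of $a_k$ is independent of $a_k$.

Consider two bad events.

1. For some $k$, before $a_k$ is disclosed, one of the copies of $\mathbb R^d$ belonging to $a_k$ contains a heavy coordinate of a query or a member of a disclosed set $S(v)$. For a stage that is never reached, this refers to the whole run. The probability is at most $2TBK/M$.
2. Some query has a previously undisclosed $v_{a,j}$ among its heavy coordinates. The probability is at most $TB/(d-2TB)$.

The number $B$ does not depend on $M$ or $d$. Choose $M$ and $d$ so that the two probabilities sum to at most $0.1$.

Suppose that neither event occurs. When stage $k$ starts, $v_{a_k,0}$ is the only disclosed vector of the path $a_k$. Each call for $g$ extends the disclosed part of this path by at most one vector. So $v_{a_k,N}$ stays undisclosed, and is light in every query of the stage. The vectors of the paths $a_l$ with $l>k$ are light as well.

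Hence all omitted terms of $f$ vanish near every query, and the simulated run coincides with the true run. At the output, $v_{a_K,N}$ is light, so $f+g\ge2\varepsilon$ by (13). But $\min_Q(f+g)\le\varepsilon/2$. ∎

## 6 Conclusion

The two aims stated in [9] have opposite outcomes. For classes defined by Lipschitz derivatives, each term of an arbitrarily long convex sum keeps its own oracle complexity up to logarithms, provided that the method is randomized. For arbitrary input methods, the complexities multiply in the worst case.

Both results concern oracle calls only. For $p_i\ge3$, problem (7) involves maximizing polynomials over a ball, and we do not claim that it can be solved in polynomial time. The class in Theorem 3 is specially constructed, has very large dimension, and its fast method uses the whole description of $h$. We leave open an efficient implementation for $p_i\ge3$, the exact logarithmic factors in Theorem 1, and the cost of generic combination for methods that access $h$ only through a few composite steps.

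## A Proof of Lemma 2

Suppose that a tangent plane is accurate at $y$ but not at a nearby point $z$. We first show that a small shift of the point of tangency then improves the plane at $z$.

**Lemma 5.** *Let $\varphi$ be convex with a $1$-Lipschitz $p$-th derivative, where $2\le p\le P$. There are $\tau\in(0,1]$ and $C$, depending only on $P$, such that whenever $\|y-w\|\le6$, $\|v\|\le1$ and $z=y+v$,*

$$\ell_{w+\tau v}(z)-\ell_w(z)\ge\frac1C\,\beta(z,w)-C\big(\beta(y,w)+\|v\|^2\big).$$

*Proof.* Translate $w$ to $0$ and subtract $\ell_w$, so that $\varphi\ge0=\varphi(0)$. Put

$$\eta=\varphi(y)+\|v\|^2,\qquad\psi(t)=\varphi(tv),\qquad r=\varphi-\Omega_p(\varphi,0;\cdot).$$

By (2) and $p\ge2$,

$$\|\nabla^2r\|\lesssim1\ \text{ on } B(0,8),\qquad|r(tv)|+\|\nabla r(tv)\|\lesssim\|v\|^2\ \text{ for } |t|\le2. \tag{15}$$

All norms on the space of univariate polynomials $\pi$ of degree at most $P$ are equivalent. By scaling, for $0<t\le1$ this gives

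$$|\pi(\pm2t)|+t^P|\pi(1)|\lesssim\max_{[0,t]}|\pi|,\qquad|\pi(1)|+|\pi'(0)|\lesssim\max_{[0,1/2]}|\pi|. \tag{16}$$

The function $\psi$ is nonnegative and is nondecreasing on $[0,\infty)$. By (15), it differs on $[-2,2]$ from such a polynomial by $O(\eta)$. Hence

$$\psi(\pm2t)+t^P\psi(1)\lesssim\psi(t)+\eta. \tag{17}$$

For $0\le\theta\le\frac12$, convexity gives

$$\varphi(\theta y\pm tv)\le\theta\varphi(y)+\tfrac12\psi(\pm2t)\lesssim\psi(t)+\eta. \tag{18}$$

Consider the second difference

$$S_t(\theta)=\varphi(\theta y+tv)+\varphi(\theta y-tv)-2\varphi(\theta y)\ge0 .$$

By (18), $S_t\lesssim\psi(t)+\eta$ on $[0,\frac12]$. Replacing $\varphi$ by its Taylor polynomial turns $S_t$ into a polynomial in $\theta$. This changes the values on $[0,1]$ by $O(\|v\|^2)$, by the first bound in (15). It changes the derivative at $0$ by $\langle\nabla r(tv)+\nabla r(-tv),y\rangle=O(\|v\|^2)$, by the second bound. So (16) yields

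$$S_t(1)+|S_t'(0)|\lesssim\psi(t)+\eta. \tag{19}$$

We have $S_t'(0)=\langle\nabla\varphi(tv),y\rangle+\langle\nabla\varphi(-tv),y\rangle$. By convexity and (18), the second term is at most $2\varphi(y/2-tv)\lesssim\psi(t)+\eta$. Therefore, for some $C'=C'(P)$,

$$\langle\nabla\varphi(tv),y\rangle\ge-C'(\psi(t)+\eta).$$

Since $\psi'(t)\ge\psi(t)/t$, we obtain

$$\ell_{tv}(z)=\psi(t)+(1-t)\psi'(t)+\langle\nabla\varphi(tv),y\rangle\ge\Big(\frac1t-C'\Big)\psi(t)-C'\eta .$$

Take $\tau=1/(C'+1)$. Then $\ell_{\tau v}(z)\ge\psi(\tau)-C'\eta$. Finally, (19) with $t=1$ and (17) with $t=\tau$ give

$$\beta(z,w)=\varphi(z)\le S_1(1)+2\varphi(y)\lesssim\psi(1)+\eta\lesssim\psi(\tau)+\eta .$$

The last two inequalities prove the lemma. ∎

*Proof of Lemma 2.* Let $p=1$. Then $0\le\Delta\le\frac12\|z-x\|^2\le2$ for any $x\in X$. The function $\varphi-c$ is nonnegative on $E$ and has a $1$-Lipschitz gradient. So its gradient at $z$ has squared norm at most $2\Delta$. For $(c',\nu')=(\ell_z,0)$, the left side of (4) is at least $\Delta-2\Delta/1600$.

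Now let $p\ge2$. By (3), every cut satisfies

$$28\nu\le\ell_w(y)-c_{x,w}(y)\le42\nu\qquad\text{for } \|y\|\le2. \tag{20}$$

Thus $c\le\varphi$ on $B(0,2)$. Comparing $c$ with a cut that has $w=z$ gives $0\le\Delta\le42\cdot4=168$.

We claim that

$$\Delta\lesssim\varphi(y)-c(y)+\|y-z\|^2\qquad\text{whenever } \|y-z\|\le1. \tag{21}$$

The pair $(c,\nu)$ is a convex combination of cuts, each of which also maximizes the value at $z$. Since (21) is affine in $c$, we may assume that $c=c_{x,w}$.

By (20), $28\nu\le\Delta$. So $\|w-x\|\le3$ and $\|y-w\|\le6$. Put $v=z-y$ and $w'=w+\tau v$. Then $\|w'-x\|\le4$, so $c_{x,w'}$ is a cut and $c_{x,w'}(z)\le c_{x,w}(z)$. By (20),

$$\ell_{w'}(z)-\ell_w(z)\le42\|w'-x\|^2\le84(\nu+\|v\|^2).$$

Lemma 5 now gives $\beta(z,w)\lesssim\beta(y,w)+\nu+\|v\|^2$. Also, by (20),

$$\Delta\le\beta(z,w)+42\nu,\qquad\beta(y,w)+28\nu\le\varphi(y)-c(y).$$

This proves (21).

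Let $\hat y$ minimize $\varphi(y)-c(y)+336\|y-z\|^2$ over $B(z,1)$, and let $\gamma$ be the minimum. Then $\gamma\le\Delta$, and $\Delta\lesssim\gamma$ by (21). Since $\varphi\ge c$ on this ball,

$$\nu':=\|\hat y-z\|^2\le\gamma/336\le\tfrac12 .$$

So $\hat y$ is an interior point, and the optimality condition gives

$$\ell_{\hat y}(y)-c(y)+336\|y-z\|^2\ge\gamma\qquad\text{for all } y\in E .$$

Take $c'=c_{z,\hat y}$. By (3),

$$c'(y)\ge\ell_{\hat y}(y)-(41+\|y-z\|)\nu'\ge\ell_{\hat y}(y)-42\nu'-\|y-z\|^2 .$$

As $42\nu'\le\gamma/8$, the left side of (4) is at least $7\gamma/8$. ∎

## B Proof of Theorem 2

For an integer $K\ge1$ and orthonormal vectors $v_1,\dots,v_K$, put $\delta=R/(4K^{3/2})$, $t_0=4K$ and $t_k=\langle v_k,x\rangle/\delta$. The $k$-th *link* is

$$\frac{2\varepsilon}K\,(t_{k-1}-t_k-1)_+^{p+1},$$

where $p$ is the order of the term $f_i$ that contains it. Let $F$ be the sum of the links. We use three facts.

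- $F$ vanishes at the point $4K\delta\sum_kv_k\in Q$. If $|t_K|\le\frac13$, then $F>\varepsilon$, by the inequality $y_+^{p+1}\ge y-1$.
- For $k\ge2$, link $k$ vanishes near any point with $|t_{k-1}|,|t_k|\le\frac13$.
- By (5), any sum of links of order $p$ has an $O(\varepsilon K^{(3p+1)/2}/R^{p+1})$-Lipschitz $p$-th derivative. It is therefore admissible as $f_i$ if $K\le N_i/C_0$, for a constant $C_0=C_0(P)>1$.

**Part (a).** Let $I$ be a group with the largest value of $\sum_{i\in I}\pi_iN_i$. Put $\pi=\sum_{i\in I}\pi_i$ and $N=\min_{i\in I}N_i$.

If $N\ge C_0$, take $K=\lfloor N/C_0\rfloor$. Otherwise take $K=1$ and replace the only link by the linear function $-3\varepsilon\langle v_1,x\rangle/R$. This function is admissible for every $i$, and a point with $|t_1|\le\frac13$ is again not an $\varepsilon$-solution. In both cases it suffices to prove that the expected cost exceeds $K\pi/400$ on some instance.

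Give link $k$ to a random owner $o_k\in I$, with $\mathbb P(o_k=i)=\pi_i/\pi$. Let $v_k$ be a uniform coordinate vector in the $k$-th factor of $(\mathbb R^d)^K$. All these choices are independent. Fix the random bits of the method, and stop it before its cost exceeds $K\pi/40$. It then produces at most $T$ points, including the output, where $T$ does not depend on $d$.

We simulate the oracles in stages. In stage $k$, replies use only links $1,\dots,k$. The stage ends with its first call of oracle $o_k$. Every point produced in stage $k$ is independent of $v_k,\dots,v_K$. Hence all such points satisfy $|t_l|\le\frac13$ for all $l\ge k$, except with total probability at most $9TKR'^2/(\delta^2d)$. For large $d$ this is at most $0.1$. Outside this event, the simulated replies are the true ones, and the method can succeed only by finishing all $K$ stages.

Condition on the history at the start of stage $k$. Until oracle $o_k$ is called, the method follows one fixed sequence of calls. So the stage is finished at cost at most $\pi/20$ with probability at most $1/20$. If all stages are finished at total cost at most $K\pi/40$, then at least $K/2$ of them are this cheap. By Markov's inequality, this has probability at most $0.1$.

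Suppose that the expected cost were at most $K\pi/400$ on every instance. Then the method would be stopped early with probability at most $0.1$. Its success probability on the random instance would be at most $0.3$, a contradiction.

**Part (b).** Divide each link equally among $\lfloor m/2\rfloor$ terms. We can then take $K=\Omega(m^{2/(3p+1)}N)$, and we work in dimension $Km+K+1$.

In stage $k$, reply using only links $1,\dots,k-1$, until $\lceil m/2\rceil$ different oracles have been called in this stage. Then give link $k$ to the other $\lfloor m/2\rfloor$ terms. Choose $v_k$ orthogonal to all earlier queries and to $v_1,\dots,v_{k-1}$.

These replies are consistent with the final instance. Link $k$ vanishes near all queries of earlier stages, and its owners are not called in stage $k$.

Suppose the method stops after fewer than $K\lceil m/2\rceil$ calls. Then some stage is unfinished. Give its link to $\lfloor m/2\rfloor$ terms not called in that stage, and distribute the later links in any admissible way. Choose all remaining $v_k$ orthogonal to the earlier vectors, to the queries and to the output. The output has $t_K=0$, so it is not an $\varepsilon$-solution. ∎
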